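\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{On De Finetti's control without bail-outs: exponentially many bands and PSPACE-hardness in Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study De Finetti's dividend problem for a spectrally positive Markov additive surplus when no capital is injected and payments stop at ruin. The discount rate is a fixed positive rational. Dividends are paid either at the epochs of an independent Poisson process of fixed rational intensity, or at unrestricted times. A barrier is known to be optimal when there is a single regime, and one barrier per regime is optimal when bail-outs are compulsory. We show that this structure breaks down when many regimes are combined with ruin. First, any band rule on a bounded interval is approximated, away from its jumps, by the optimal dividend in one regime of some model. Second, $O(n^3)$ regimes, or $O(n)$ for unrestricted payment times, can produce $3^n$ dividend bands. Third, when the model is the input and its parameters are written in binary, it is PSPACE-hard to tell whether the optimal dividend at a given state is at most $1\%$ or at least $99\%$ of the surplus. All three results hold for Brownian motion with a switching drift that may be negative. They also hold with a positive mean in every regime if exponential upward jumps are allowed. They concern exactly optimal decisions, not nearly optimal values.
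\end{abstract}

\section{Introduction}

In the problem of De Finetti \cite{DF}, a company chooses its dividends so as to maximize their expected present value. The main question is what an optimal strategy looks like. For a compound Poisson surplus with downward jumps the answer is a band strategy \cite{Gerber}, and a single barrier need not be optimal \cite{AM05}. Without downward jumps the answer is much simpler. For every spectrally positive L\'evy process with finite mean a barrier is optimal, whether dividends are paid at unrestricted times \cite{BKY} or at Poisson times \cite{PY}.

Much recent work carries the barrier structure over to Markov additive models, in which the L\'evy dynamics switch with a Markov chain. Bo, Wang and Yan \cite{BWY} proved that a regime-modulated barrier is optimal for spectrally positive regimes and Poisson dividend dates. Related results are in \cite{NPY}, \cite{WYY} and \cite{MMNP}, and Noba \cite{Noba} treats renewal dividend dates with a general modulating process. All these papers oblige the shareholders to inject capital so that ruin never occurs. This obligation makes the value function concave.

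Less is known about regime switching in the original problem, which ends at ruin. Brownian regimes were studied in \cite{SC} and \cite{JP}. Jiang and Pistorius \cite{JP} proved that a modulated barrier is optimal when all drifts are positive. With two regimes, one of which has a negative drift, they found that a liquidation level can appear below the barrier. Voluntary liquidation also occurs when the drift is a diffusion \cite{RRS}. For a single spectrally positive regime with a payoff at an exponential horizon, the optimal strategies obtained in \cite{MPS} are a barrier, a barrier with a liquidation level, and immediate liquidation.

These results suggest that the theorem of \cite{BWY} should survive the removal of bail-outs, perhaps with one more threshold per regime or under a net profit condition. We show that it does not. Every band rule occurs approximately (Theorem \ref{thm:all}). Polynomially many regimes can create exponentially many bands (Theorem \ref{thm:bands}). Finding the optimal dividend, even roughly, is PSPACE-hard for models written in binary (Theorem \ref{thm:hard}). So, unless $\mathrm{P}=\mathrm{PSPACE}$, no general solution of the problem yields the optimal dividend in polynomial time. The examples have no downward jumps, a common volatility and a common discount rate. They can be chosen without any jumps, or with upward jumps and a positive mean in every regime. In particular, the positive drift theorem of \cite{JP} does not extend to spectrally positive regimes with positive means.

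Like \cite{JP} and \cite{BWY}, we first study an auxiliary problem with one regime and a final payoff, and then iterate it by dynamic programming. Their iteration preserves concavity. Ours is used to compute. A regime that consumes cash smooths the payoff it receives, and a regime in which the surplus hardly moves takes its running maximum. These operations can be combined only with non-negative weights, and neither of them rescales or translates its argument. The key step is an exact identity by which three running maxima and two integrations nevertheless triple the frequency of a periodic chain of parabolas (Lemma \ref{lem:triple}). Iterating it divides the surplus axis into exponentially many cells, on which running maxima act as logical gates.

Three ideas are borrowed from computer science. Exponentially many oscillations are obtained by composition in the theory of deep networks \cite{Telgarsky}, although the tent map used there is not available to us. Carrying each bit together with its complement is a standard device for monotone circuits \cite{Goldschlager}. Hardness results for discrete Markov decision problems go back to \cite{PT}; see also \cite{BKNPS}. To our knowledge, no such result was known for De Finetti's problem.

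Our examples use parameters of very different magnitudes, and in them a wrong decision may cost exponentially little. We therefore make no claim about the difficulty of finding a strategy whose value is nearly optimal.

Section \ref{sec:model} formulates the problem and states the theorems. Section \ref{sec:aux} studies the auxiliary problem and assembles models from it. Section \ref{sec:main} proves the theorems.

\section{Problem Formulation under Markov Additive Processes with Ruin}
\label{sec:model}

\subsection{Two classes of spectrally positive models}

Let $Y$ be a Markov chain on a finite set $\mathcal{E}$ with transition rates $\lambda_{ij}$. While $Y=i$, the surplus $X$ evolves as
\[
X^i_t=\mu_i t+\sigma B_t+C^i_t .
\]
Here $\sigma>0$, $B$ is a standard Brownian motion, and $C^i$ is a compound Poisson process with rate $\eta_i\ge0$ and exponentially distributed upward jumps $J_i$. These ingredients are independent, and $X$ does not jump when $Y$ switches. A \emph{model} is such a pair $(X,Y)$ with rational parameters in which $Y$ never returns to a regime that it has left. Its \emph{size} is the total binary length of its parameters. We consider two classes:
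\begin{itemize}
\item the Brownian class $\mathfrak{B}$, in which $\eta_i=0$ for all $i$;
\item the profitable dual class $\mathfrak{D}$, in which $\E[X^i_1]>0$ for all $i$.
\end{itemize}

For a function $g$ on $[0,\infty)$, let $\Lip(g)$ be its Lipschitz constant, and put
\[
Mg(x):=\sup_{0\le y\le x}g(y),\qquad K_\kappa g(x):=\int_0^x\kappa e^{-\kappa(x-y)}g(y)\,\dd y,\quad \kappa>0 .
\]
In formulas between functions, $x$ also denotes the identity function.

\subsection{Problem formulation}

Throughout, we fix a rational discount rate $\delta>0$ and an intensity $\gamma\in(0,\infty]$, rational if finite. Implicit constants and polynomials may depend on these two numbers. If $\gamma<\infty$, the dividend dates are the epochs $T_1<T_2<\cdots$ of an independent Poisson process of rate $\gamma$. If $\gamma=\infty$, every time is a dividend date and $T_1:=0$. Put $\theta:=\E[e^{-\delta T_1}]$, which is $\gamma/(\gamma+\delta)$ or $1$, respectively.

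A strategy is a non-decreasing, right-continuous, adapted process $D$ with $D_{0-}=0$ that increases only at dividend dates. Let $U:=X-D$ and $\tau:=\inf\{t\ge0:U_t\le0\}$. No payment may exceed the current surplus, so that $U_\tau=0$ on $\{\tau<\infty\}$, and $D$ is constant after $\tau$. The value function is
\[
V(x,i):=\sup_D\E_{x,i}\Big[\int_{[0,\infty)}e^{-\delta t}\,\dd D_t\Big]
=\sup_D\E_{x,i}\Big[\int_0^\infty\delta e^{-\delta t}D_t\,\dd t\Big],\qquad x\ge0,\ i\in\mathcal{E}.
\]
We use the standard dynamic programming principle (compare \cite{AM14}, \cite{JP} and \cite{BWY}). For stopping times $\rho$, which may depend on $D$,
\begin{equation}\label{dpp}
V(x,i)=\sup_D\E_{x,i}\Big[\int_{[0,\rho]}e^{-\delta t}\,\dd D_t+e^{-\delta\rho}V(U_\rho,Y_\rho)\one_{\{\rho<\tau\}}\Big],
\end{equation}
and the payoff of each $D$ is at most the corresponding expectation on the right. We also need two elementary properties of $V$.

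\begin{lem}\label{lem:basic}
The function $V(\cdot,i)$ is continuous, and
\[
|V(x,i)-\theta x|\le \delta^{-1}\max_j\big(|\mu_j|+\eta_j\E[J_j]\big)+2\sigma\delta^{-1/2}.
\]
\end{lem}

\begin{proof}
Put $Z_t:=\sup_{s\le t}|X_s-X_0|$. Then $\E[Z_t]\le t\max_j(|\mu_j|+\eta_j\E[J_j])+2\sigma\sqrt t$. Every strategy satisfies $D_t\le(x+Z_t)\one_{\{T_1\le t\}}$, and paying everything at $T_1$ gives $D_t\ge(x-Z_t)\one_{\{T_1\le t\}}$. This proves the bound.

Clearly $V(\cdot,i)$ is non-decreasing. A strategy for the initial surplus $x+\epsilon$ can be copied from $x$ until its surplus enters $[0,\epsilon]$, with the last payment reduced by at most $\epsilon$. By \eqref{dpp},
\[
V(x+\epsilon,i)-V(x,i)\le\epsilon+\max_jV(\epsilon,j).
\]
From the initial surplus $\epsilon$ we have $D_t\le\epsilon+Z_{t\wedge\tau_\epsilon}$, where $\tau_\epsilon$ is the ruin time without dividends. Since $\sigma>0$, $\tau_\epsilon\to0$ almost surely as $\epsilon\downarrow0$. Hence $V(\epsilon,j)\to0$ by dominated convergence.
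\end{proof}

At a dividend date with surplus $x$ and regime $i$, an optimal retained surplus maximizes $y\mapsto V(y,i)-y$ over $[0,x]$. Let $y^*(x,i)$ be the smallest maximizer. We call
\[
d^*(x,i):=x-y^*(x,i)
\]
the \emph{optimal dividend}. The connected components of $\{x:d^*(x,i)>0\}$ are the \emph{dividend bands} of regime $i$. A barrier rule pays on one band, and a barrier rule with a liquidation level pays on two. The way ties are broken plays no role in our examples; see the comment after Proposition \ref{prop:real}.

The following three theorems are the main results. They are proved in Section \ref{sec:main}.

\begin{thm}\label{thm:all}
Let $0\le\underline x_1<\overline x_1<\dots<\underline x_m<\overline x_m\le1$. Put $d(x):=x-\underline x_k$ for $x\in(\underline x_k,\overline x_k]$, and $d(x):=0$ elsewhere. For every $\varepsilon>0$, each of the classes $\mathfrak{B}$ and $\mathfrak{D}$ contains a model with a regime $i_0$ such that
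\[
|d^*(x,i_0)-d(x)|\le\varepsilon\qquad\text{for all }x\in[0,1]\text{ with }\min_k|x-\overline x_k|\ge\varepsilon .
\]
\end{thm}

\begin{thm}\label{thm:bands}
For every $n\ge1$, each of the classes $\mathfrak{B}$ and $\mathfrak{D}$ contains a model, of size polynomial in $n$, in which one regime has at least $3^n$ dividend bands. The model has $O(n)$ regimes if $\gamma=\infty$, and $O(n^3)$ regimes if $\gamma<\infty$.
\end{thm}

Recall that it is PSPACE-complete to decide the truth of a fully quantified Boolean formula in prenex conjunctive normal form \cite{SM}.

\begin{thm}\label{thm:hard}
For each of the classes $\mathfrak{B}$ and $\mathfrak{D}$, there is a polynomial-time algorithm that turns such a formula into a model of the class and a regime $i_0$ with
\[
d^*(1,i_0)\le\tfrac1{100}\ \text{ if the formula is true},\qquad
d^*(1,i_0)\ge\tfrac{99}{100}\ \text{ if it is false}.
\]
In particular, it is PSPACE-hard to distinguish these two cases.
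\end{thm}

\section{Auxiliary Dividend Problem with Final Payoff and Ruin}
\label{sec:aux}

In this section we determine how one regime transforms the value functions of the regimes that follow it. Let $q>0$, let $f$ be continuous with at most quadratic growth, and let $X_t=x+\mu t+\sigma B_t$. Define
\[
\mathcal{T}_{\mu,q}f(x):=\sup_D\E_x\Big[\int_{[0,\tau]}e^{-qt}\,\dd D_t+\int_0^\tau e^{-qt}f(U_t)\,\dd t\Big].
\]
In a model, apply \eqref{dpp} at the first time at which $Y$ switches or $X$ jumps. This gives $V(\cdot,i)=\mathcal{T}_{\mu_i,q_i}f_i$, where
\begin{equation}\label{onestep}
q_i:=\delta+\eta_i+\sum_{j\ne i}\lambda_{ij},\qquad
f_i(x):=\sum_{j\ne i}\lambda_{ij}V(x,j)+\eta_i\E[V(x+J_i,i)].
\end{equation}

Put $\mathcal{A}\psi:=\frac12\sigma^2\psi''+\mu\psi'$. Suppose that $\psi'$ is Lipschitz and $\psi'\ge1$. It\^o's formula for functions with an absolutely continuous derivative \cite[Chapter IV]{Protter} gives, for every strategy and every stopping time $\rho\le\tau$,
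\begin{equation}\label{ito}
\psi(x)\ge\E_x\Big[\int_{[0,\rho]}e^{-qt}\,\dd D_t-\int_0^\rho e^{-qt}(\mathcal{A}-q)\psi(U_t)\,\dd t+e^{-q\rho}\psi(U_\rho)\one_{\{\rho<\infty\}}\Big].
\end{equation}
For $D\equiv0$ this is an equality, and the condition $\psi'\ge1$ is not needed. The passage to an infinite horizon is justified because $0\le U_t\le X_t$ up to ruin and $\psi$ grows at most quadratically.

The first lemma treats a regime that consumes cash. Such a regime approximately solves a first-order linear equation.

\begin{lem}\label{lem:burn}
Let $\mu=-c<0$ and $\sigma^2\le q/2$. Let $v(0)=0$, let $v'\ge1$ be Lipschitz, and suppose that
\[
|f-cv'-qv|\le\epsilon_1(1+x^2)+\epsilon_2x+\epsilon_3e^{-2x/\sigma^2}
\]
for some $\epsilon_1,\epsilon_2,\epsilon_3\ge0$. Then $|\mathcal{T}_{-c,q}f-v|\le\Psi$, where
\[
\Psi(x):=\frac{2\epsilon_1}{q}(1+x^2)+\frac{\epsilon_2}{2c}\Big(x^2+\frac{\sigma^2x}{c}\Big)+\frac{\epsilon_3\sigma^2}{2c}\big(1-e^{-2x/\sigma^2}\big)+\frac{\sigma^2\Lip(v')}{2q}.
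\]
\end{lem}

\begin{proof}
The function $\Psi$ is non-negative and non-decreasing. Differentiating its four terms separately gives
\[
-(\mathcal{A}-q)\Psi\ge\epsilon_1(1+x^2)+\epsilon_2x+\epsilon_3e^{-2x/\sigma^2}+\tfrac12\sigma^2\Lip(v')\ge|(\mathcal{A}-q)v+f|
\]
almost everywhere. For the upper bound, apply \eqref{ito} with $\psi=v+\Psi$, $\rho=\tau$ and any $D$. For the lower bound, apply it with $\psi=v-\Psi$, $\rho=\tau$ and $D\equiv0$.
\end{proof}

The next lemma treats a regime in which the surplus hardly moves. Such a regime produces a running maximum.

\begin{lem}\label{lem:idle}
Let $\mu=\sigma$ and $p:=q/(q+\gamma)$, with $p:=0$ if $\gamma=\infty$. Put $Z:=\sup_{t\le\xi}\sigma|t+B_t|$, where $\xi$ is an independent exponential time of rate $q$, and assume $\E[Z^2]\le1/2$. Let $F$ be Lipschitz with $F(0)=0$, and suppose that $|f/q-x-F|\le\epsilon(1+x^2)$. Then
\[
\big|\mathcal{T}_{\sigma,q}f-x-(1-p)MF-pF\big|\le2\epsilon(1+x^2)+(1+\Lip(F))\E[Z].
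\]
\end{lem}

\begin{proof}
Replacing $f$ by $q(x+F)$ changes the payoff of any strategy by at most $\epsilon\E[1+(x+Z)^2]\le2\epsilon(1+x^2)$. Since $U_\tau=0$ and $F(0)=0$, the payoff then equals
\[
\E_x\big[D_{\xi\wedge\tau}+U_{\xi\wedge\tau}+F(U_{\xi\wedge\tau})\big]=\E_x\big[X_{\xi\wedge\tau}+F(U_{\xi\wedge\tau})\big].
\]
Here $|X_{\xi\wedge\tau}-x|\le Z$. On $\{\xi<T_1\}$, which has probability $p$, we have $|U_{\xi\wedge\tau}-x|\le Z$. On its complement $U_{\xi\wedge\tau}\le x+Z$, so that $F(U_{\xi\wedge\tau})\le MF(x)+\Lip(F)Z$. This gives the upper bound.

For the lower bound, let $y$ maximize $F$ on $[0,x]$. Pay $x-y$ at $T_1$, or the whole surplus if that is less, and pay nothing else. On $\{\xi\ge T_1\}$ we then have $|U_{\xi\wedge\tau}-y|\le Z$. Indeed, $U_\xi=y+X_\xi-x$ if $\xi<\tau$, while $\tau\le\xi$ forces $y\le Z$.
\end{proof}

When $\gamma=\infty$, the function $V(x,i)-x$ is non-decreasing, and a dividend band is an interval on which it is exactly constant. A uniform estimate alone cannot detect such an interval, so we need the following criterion.

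\begin{lem}\label{lem:flat}
Let $\gamma=\infty$, let regime $i$ have drift $\sigma$ and no jumps, and put $h(z):=V(z,i)-z$. Let $0<y<x$ and $\varepsilon,\Delta>0$. Suppose that
\[
f_i(z)/q_i-z\le h(y)-\Delta\ \text{ on }[y,x+\varepsilon],\qquad h(x+\varepsilon)\le h(y)+\Delta,
\]
and that $\sigma(1+2\Delta/\varepsilon)+\sigma^2\Delta/\varepsilon^2<q_i\Delta$. Then $h(x)=h(y)$, and every optimal strategy from $(x,i)$ pays at least $x-y$ at time $0$.
\end{lem}

\begin{proof}
Put $\psi(z):=z+h(y)+\Delta\varepsilon^{-2}((z-x)^+)^2$. Then $\psi'\ge1$, and $\psi\ge V(\cdot,i)$ on $[0,y]\cup\{x+\varepsilon\}$. The hypotheses also give $(\mathcal{A}-q_i)\psi+f_i<0$ almost everywhere on $(y,x+\varepsilon)$.

Let $\rho$ be the exit time of $U$ from this interval. Apply \eqref{dpp} at the minimum of $\rho$ and the first switch, and then apply \eqref{ito}. It follows that every strategy earns at most $\psi(x)=x+h(y)$, and strictly less unless $\rho=0$ almost surely. Since $h(x)\ge h(y)$, both claims follow.
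\end{proof}

We now connect regimes of the two kinds. From here on,
\[
q:=2\delta,\qquad p:=q/(q+\gamma)\in[0,1),\qquad M_pg:=(1-p)Mg+pg .
\]
Since $g\le M_pg\le Mg$, we have $M(M_pg)=Mg$. An \emph{elementary circuit} with $s$ gates is a sequence of functions $u_1,\dots,u_s$ built as follows. The input of gate $k$ is
\begin{equation}\label{input}
g_k:=m_kx+\sum_{j<k}w_{kj}u_j,\qquad w_{kj}\ge0,
\end{equation}
and either $u_k=K_{\kappa_k}(g_k+b_k)$ (a $K$-gate) or $u_k=M_pg_k$ (an $M$-gate). All coefficients are rational, and $m_k$ and $b_k$ may have either sign. The \emph{output} is one more combination $g=g_{s+1}$ of the form \eqref{input}. The \emph{size} is the binary length of this description.

All these functions vanish at $0$. We have $\Lip(M_pg)\le\Lip(g)$ and $\Lip(K_\kappa(g+b))\le\Lip(g)+\kappa|b|$. Hence their Lipschitz constants are $O^*(1)$, where $O^*$ hides a factor $2^{\mathrm{poly}(\mathrm{size})}$.

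\begin{prop}\label{prop:model}
Let $g$ be the output of an elementary circuit with $s$ gates, and let $\varepsilon\in(0,1)$ be rational. In polynomial time one can compute a rational $\alpha_0\in(0,1)$ and an integer $H_0$ with the following property. For every integer $H\ge H_0$, each of $\mathfrak{B}$ and $\mathfrak{D}$ contains a model with $\sigma=1/H$ and at most $2s+3$ regimes, one of which, $i_0$, has drift $\sigma$, no jumps, $q_{i_0}=q$, and
\[
|V(\cdot,i_0)-x-\alpha_0M_pg|\le\alpha_0\varepsilon,\qquad |f_{i_0}/q-x-\alpha_0g|\le\alpha_0\varepsilon\qquad\text{on }[0,2].
\]
The model is computable in time polynomial in the size of the circuit and $\log H$.
\end{prop}

\begin{proof}
Append an $M$-gate, numbered $s+1$, with input $g$. Choose a negative power $\alpha$ of $2$, with $1/\alpha=O^*(1)$, such that for all $k$
\[
\alpha\Big(|m_k|+\sum_jw_{kj}\Big)\le\tfrac18,\qquad\alpha\Lip(u_k)\le1,\qquad\alpha\kappa_k|b_k|\le\tfrac12 ,
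\]
the last condition applying to $K$-gates. Put $\ell_k:=2$ for a $K$-gate and $\ell_k:=1$ for an $M$-gate. We shall make $V(\cdot,k)$ close to
\[
v_k:=\ell_kx+\alpha^ku_k .
\]

\emph{Step 1: the model.} Gate $k$ receives two regimes, $k$ and $k'$. Regime $k$ switches to $j<k$ at rate $\lambda_{kj}:=qw_{kj}\alpha^{k-j}$, and to $k'$ at rate $\lambda_{kk'}:=\delta-\sum_{j<k}\lambda_{kj}\in[3\delta/4,\delta]$. Put
\[
L_k:=\frac{q}{\lambda_{kk'}}\Big(\ell_k+\alpha^km_k-\sum_{j<k}w_{kj}\alpha^{k-j}\ell_j\Big)\in[3/2,6].
\]
This choice gives
\begin{equation}\label{mix}
\sum_{j<k}\lambda_{kj}v_j+\lambda_{kk'}L_kx=q(\ell_kx+\alpha^kg_k).
\end{equation}
For an $M$-gate, regime $k$ has drift $\sigma$ and no jumps. Each of the remaining regimes has a drift $-c$ and an \emph{income} $I$, given by
\[
c=q/\kappa_k,\quad I=c(2+\alpha^k\kappa_kb_k)\quad\text{for a $K$-gate }k;\qquad\quad c=H,\quad I=L_kH\quad\text{for }k'.
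\]
In both cases $3/2\le I/c\le6$ and $I=O^*(H)$. The income is provided by a rare event of rate $\eta$:
\begin{itemize}
\item In $\mathfrak{B}$, the regime switches at rate $\eta:=I\delta/(\theta H^2)$ to an absorbing regime $*$ with drift $H^2$.
\item In $\mathfrak{D}$, the surplus jumps at rate $\eta:=H^{-2}$, with mean jump $I/(\theta\eta)$. The mean of the regime is then $I/\theta-c>0$, as required.
\end{itemize}

\emph{Step 2: the income.} Let $\widehat V(x)$ be the expected value just after the rare event, when the surplus before it is $x$. In both classes $\eta=O^*(1/H)$. We claim that
\begin{equation}\label{income}
|\eta\widehat V(x)-I|\le O^*(1/H)(1+x)+Ie^{-2x/\sigma^2}.
\end{equation}
In $\mathfrak{D}$, Lemma \ref{lem:basic} gives $|\widehat V(x)-\theta x-I/\eta|=O^*(H)$, and the claim follows.

In $\mathfrak{B}$ we have $\widehat V=V(\cdot,*)$. Let $T(t)$ be the last dividend date up to time $t$, or $0$ if there is none. Then $\int_0^\infty\delta e^{-\delta t}\E[T(t)]\,\dd t=\theta/\delta$. In regime $*$ every strategy satisfies $D_t\le x+H^2T(t)+\sigma\sup_{r\le t}B_r$. On the other hand, the payments $D_t=(H^2-1)T(t)$ never lead to ruin on the event that $x+t+\sigma B_t>0$ for all $t$. This event is independent of the dates and has probability $1-e^{-2x/\sigma^2}$. Therefore
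\[
(1-e^{-2x/\sigma^2})(H^2-1)\theta/\delta\le V(x,*)\le x+H^2\theta/\delta+O(\sigma),
\]
which gives \eqref{income}.

\emph{Step 3: the errors.} We take $H$ large enough for the conditions on $\sigma$ in Lemmas \ref{lem:burn} and \ref{lem:idle}. In regime $k'$, \eqref{onestep} gives the rate $\delta+\eta$ and the payoff $\eta\widehat V$. Apply Lemma \ref{lem:burn} with $v=L_kx$, $\epsilon_1=O^*(1/H)$, $\epsilon_2=6\delta$ and $\epsilon_3=I$. Since $c=H$ and $I/c\le6$, we obtain
\[
|V(x,k')-L_kx|\le O^*(1/H)(1+x^2).
\]

Now suppose that this difference, and $|V(\cdot,j)-v_j|$ for all $j<k$, are at most $\epsilon(1+x^2)$. We show that
\begin{equation}\label{induct}
|V(\cdot,k)-v_k|\le\big(\epsilon+O^*(1/H)\big)(1+x^2).
\end{equation}
If $k$ is an $M$-gate, then $q_k=q$, and \eqref{mix} gives
\begin{equation}\label{fk}
|f_k/q-x-\alpha^kg_k|\le\tfrac12\epsilon(1+x^2).
\end{equation}
Lemma \ref{lem:idle} with $F=\alpha^kg_k$ yields \eqref{induct}.

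If $k$ is a $K$-gate, then $q_k=q+\eta$ and $u_k'=\kappa_k(g_k+b_k-u_k)$. Hence
\[
v_k'\ge1,\qquad\Lip(v_k')=O^*(1),\qquad cv_k'+qv_k=q(2x+\alpha^kg_k)+I .
\]
By \eqref{mix} and \eqref{income}, Lemma \ref{lem:burn} applies with $v=v_k$, $\epsilon_1=\delta\epsilon+O^*(1/H)$, $\epsilon_2=0$ and $\epsilon_3=I$. This again yields \eqref{induct}.

By induction, the left sides of \eqref{induct} and \eqref{fk} for $k=s+1$ are at most $O^*(1/H)(1+x^2)$. Take $i_0:=s+1$ and $\alpha_0:=\alpha^{s+1}$. Since $1/\alpha_0=O^*(1)$, some $H_0=O^*(1/\varepsilon)$ has the required property.
\end{proof}

\section{Complexity of the Optimal Dividend Strategy}
\label{sec:main}

\subsection{From circuits to optimal dividends}

It is easier to calculate with two other gates. A \emph{circuit} is defined like an elementary circuit, with inputs and output of the form \eqref{input}, except that its gates are
\begin{equation}\label{gates}
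u_k(x)=\int_0^x(g_k(y)+b_k)\,\dd y\qquad\text{or}\qquad u_k=(Mg_k-b_k)^+\ \text{ with }b_k\ge0 .
\end{equation}
For every gate considered in this paper, the values of $u_k$ on $[0,2]$ depend only on those of $g_k$ on $[0,2]$. We therefore work on this interval, with the supremum norm.

\begin{lem}\label{lem:elem}
Consider a circuit with $s$ gates. Let $\Lambda\ge2$ bound all the numbers $|m_k|+\sum_jw_{kj}$ and $|b_k|$, and let $\varepsilon\in(0,1)$ be rational. In polynomial time one can construct an elementary circuit whose output is within $\varepsilon$ of the given output. It has $O(s)$ gates if $\gamma=\infty$, and $O(s^2\log\Lambda+s\log(1/\varepsilon))$ gates otherwise.
\end{lem}

\begin{proof}
The numbers $|b_k|$ and the Lipschitz constants of the $g_k$ on $[0,2]$ are bounded by some $A=\Lambda^{O(s)}$. We replace each gate by an operator built from elementary gates. This operator will be $2$-Lipschitz for the supremum norm and will make an error of at most $\epsilon$ at the true input $g_k$. The error in the output is then at most $\Lambda^{O(s)}\epsilon$, so $\epsilon=\Lambda^{-O(s)}\varepsilon$ suffices. We drop the index $k$.

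An integration gate is replaced by $g\mapsto\kappa^{-1}K_\kappa(g+b)$ with small $\kappa$. The error is $O(A\kappa)$.

For the other gate, let $E_\kappa(x):=1-e^{-\kappa x}$. Both $E_\kappa=K_\kappa(1)$ and $-E_\kappa=K_\kappa(-1)$ are elementary gates. For a large integer $N$ put $\tilde g:=g+b(E_{N^4}-E_{N^2})$. We claim that
\begin{equation}\label{floor}
M\tilde g-bE_{N^4}=(Mg-b)^++O(A/N).
\end{equation}
On $[0,N^{-3}]$ we have $g=O(A/N)$ and $\tilde g=bE_{N^4}+O(A/N)$, so both sides are $O(A/N)$. Let $x\ge N^{-3}$. Then $E_{N^4}(x)=1+O(1/N)$. Since $\tilde g\ge g$ and $\tilde g(N^{-3})=b+O(A/N)$,
\[
M\tilde g(x)\ge\max\{b,Mg(x)\}-O(A/N).
\]
Conversely, $\tilde g(z)\le g(z)+be^{-N^2z}$. This is at most $b+A/N$ for $z\le1/N$, and at most $g(z)+Ae^{-N}$ for $z\ge1/N$. This proves \eqref{floor}.

Finally, replace $M$ in \eqref{floor} by the $r$-fold iterate of $M_p$, which maps $\tilde g$ to $M\tilde g+p^r(\tilde g-M\tilde g)$. The additional error is $O(Ap^r)$. We take $r=1$ if $\gamma=\infty$, and $r=O(\log(A/\epsilon))$ otherwise.
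\end{proof}

The next proposition says that the optimal retained surplus can be made to follow the maximizers of any circuit output.

\begin{prop}\label{prop:real}
Let $g$ be the output of a circuit, and let $\varepsilon\in(0,1)$ be rational. In each of $\mathfrak{B}$ and $\mathfrak{D}$ one can construct in polynomial time a model with a regime $i_0$ such that, for all $0\le y<x\le1$:
\begin{itemize}
\item[(i)] if $Mg(x)\ge Mg(y)+\varepsilon$, then $y^*(x,i_0)>y$;
\item[(ii)] if $g\le Mg(y)-\varepsilon$ on $[y,x+\varepsilon]$, then $y^*(x,i_0)\le y$.
\end{itemize}
The number of regimes obeys the same bounds as the number of gates in Lemma \ref{lem:elem}.
\end{prop}

\begin{proof}
Let $\epsilon:=p\varepsilon/4$ if $\gamma<\infty$, and $\epsilon:=\varepsilon/4$ otherwise. By Lemma \ref{lem:elem} and Proposition \ref{prop:model}, there is a model in which $h:=V(\cdot,i_0)-x$ satisfies
\[
|h-\alpha_0M_pg|\le\alpha_0\epsilon,\qquad|f_{i_0}/q-x-\alpha_0g|\le\alpha_0\epsilon\qquad\text{on }[0,2].
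\]
In particular $|Mh-\alpha_0Mg|\le\alpha_0\epsilon$. Under the hypothesis of (i) this gives $Mh(x)>Mh(y)$, so every maximizer of $h$ on $[0,x]$ exceeds $y$.

Under the hypothesis of (ii) we have $y>0$, and $Mg$ is constant on $[y,x+\varepsilon]$. If $\gamma<\infty$, then on $[y,x]$
\[
h\le\alpha_0\big(Mg(y)-p\varepsilon+\epsilon\big)<Mh(y),
\]
so every maximizer is less than $y$. If $\gamma=\infty$, the first two hypotheses of Lemma \ref{lem:flat} hold with $\Delta=\alpha_0\varepsilon/2$. The third holds once $H$ exceeds a constant multiple of $1/(\alpha_0\varepsilon)$, which we may require. Then $h(x)=h(y)$, and hence $y^*(x,i_0)\le y$.
\end{proof}

The proof, together with the last claim of Lemma \ref{lem:flat}, shows that (i) and (ii) hold for the surplus retained by every optimal decision, however ties are broken.

\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume that $\varepsilon<1$ is rational and smaller than every gap $\underline x_{k+1}-\overline x_k$. Let $g_0$ be the continuous function on $[0,2]$ with $g_0(0)=0$ that has slope $1$ outside the bands and satisfies
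\[
g_0(z)=g_0(\underline x_k)-\min\{z-\underline x_k,\ \overline x_k-z\},\qquad z\in[\underline x_k,\overline x_k].
\]
Choose a rational polynomial $g$ with $g(0)=0$ that is within $\varepsilon/8$ of $g_0$. It is the output of a chain of integration gates. Apply Proposition \ref{prop:real} to $g$ with accuracy $\varepsilon/4$.

Let $x$ be as in the theorem and put $y:=x-d(x)$. If $y>\varepsilon$, then $g_0=Mg_0$ has slope $1$ on $[y-\varepsilon,y]$, and (i) gives $y^*(x,i_0)>y-\varepsilon$. If $y\le\varepsilon$, the bound $y^*(x,i_0)\ge y-\varepsilon$ is trivial. If $d(x)>\varepsilon$, then $g_0\le Mg_0(y+\varepsilon)-\varepsilon/2$ on $[y+\varepsilon,x+\varepsilon/2]$, and (ii) gives $y^*(x,i_0)\le y+\varepsilon$. If $d(x)\le\varepsilon$, the same bound follows from $y^*(x,i_0)\le x$.
\end{proof}

\subsection{Tripling the number of oscillations}

Write $\{t\}$ for the fractional part of $t\in\mathbb{R}$. Define a chain of parabolas $Q$, a continuous staircase $S$ and a function $G$ by $S(0)=G(0)=0$ and
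\[
Q(t):=\tfrac12\{t\}(1-\{t\}),\qquad S'(t):=\big(\tfrac13-\{t\}\big)^+,\qquad G'(t):=18S(t)-t-\tfrac13 .
\]
Since $S(t+1)=S(t)+\frac1{18}$, the derivative $G'$ has period $1$. For $F$ defined on $\mathbb{R}$, put $\overline MF(t):=\sup_{z\le t}F(z)$. The following lemma is the core of the construction. Its second identity says that an integration followed by a running maximum translates $S$ exactly.

\begin{lem}\label{lem:triple}
Up to additive constants,
\begin{align}
\overline M\big(Q+\tfrac{t}{18}\big)(t)&=S\big(t-\tfrac29\big),\label{t1}\\
\overline MG(t)&=S\big(t-\tfrac13\big),\label{t2}\\
S(t)+S\big(t-\tfrac13\big)+S\big(t-\tfrac23\big)&=\tfrac19Q(3t)+\tfrac t6 .\label{t3}
\end{align}
\end{lem}

\begin{proof}
Let $F$ be Lipschitz with a derivative of period $1$. Suppose that $F'(t)=a+\frac13-t$ on $(a,a+\frac13)$. Suppose also that on $(a+\frac13,a+1)$ the derivative is first negative and then positive, with integral zero. Then $\overline MF$ follows $F$ on the first interval and is constant on the second. Hence $\overline MF(t)=S(t-a)$ up to a constant.

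For \eqref{t1}, take $a=\frac29$. Here $F'(t)=\frac59-\{t\}$. It is negative on $(\frac59,1)$, with integral $-\frac8{81}$, and positive on $(1,\frac{11}9)$, with integral $\frac8{81}$.

For \eqref{t2}, take $a=\frac13$. On $[\frac13,1]$ we have $G'(t)=\frac23-t$, whose integral over $(\frac23,1)$ is $-\frac1{18}$. For $0\le z\le\frac13$ we have $G'(1+z)=5z-9z^2-\frac13$. This concave function goes from $-\frac13$ to $\frac13$, so it changes sign once, and its integral is $\frac1{18}$.

Finally, both sides of \eqref{t3} have derivative $\frac13(1-\{3t\})$ almost everywhere.
\end{proof}

For rational $\omega>0$ and $\beta$, put $Q_{\omega,\beta}(x):=Q(\omega x+\beta)-Q(\beta)$. Iterating Lemma \ref{lem:triple} produces these functions with few gates.

\begin{lem}\label{lem:wave}
On $[0,2]$, the function $Q_{\omega,\beta}$ is the output of a circuit with $O(\log(2+\omega))$ gates and $\Lambda=O(1+\omega^2)$. The circuit can be constructed in polynomial time.
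\end{lem}

\begin{proof}
Fix $t=\omega x+\beta$, and for $F$ on $\mathbb{R}$ write $F^\flat(x):=F(t)-F(\beta)$. Then
\[
(\overline MF)^\flat=\big(MF^\flat-b\big)^+\ \text{ with }b=\overline MF(\beta)-F(\beta)\ge0,
\]
and, when $F'$ is continuous,
\[
F^\flat(x)=\int_0^x\big(\omega(F')^\flat(y)+\omega F'(\beta)\big)\,\dd y .
\]
So running maxima and integrations in the variable $t$ are gates of the form \eqref{gates}. For the functions used below, the constants $b$ and $F'(\beta)$ are values at $\beta$ of fixed periodic piecewise polynomials with rational data.

We work modulo additive constants. From $Q(t)$, one gate gives $S(t-\frac29)$ by \eqref{t1}. By \eqref{t2}, two more gates give $S(t-\frac59)$, and two more give $S(t-\frac89)$. By \eqref{t3}, nine times the sum of these three functions, less $\frac32t$, is $Q(3t-\frac23)$. Only linear terms have received negative coefficients. Thus five gates turn $Q(t)$ into $Q(3t-\frac23)$, for any rational slope $\omega>0$ and phase $\beta$.

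We may assume $0\le\beta<1$. Let $n$ be the least integer with $3^{-n}(2\omega+1)\le\frac13$, and put
\[
t_k:=\tfrac13+3^{k-n}\big(\omega x+\beta-\tfrac13\big),\qquad0\le k\le n .
\]
Then $t_{k+1}=3t_k-\frac23$ and $t_n=\omega x+\beta$. For $x\in[0,2]$ we have $t_0\in[0,1]$, so $Q(t_0)$ is a quadratic polynomial in $x$ and one integration gate produces it. Now apply the five gates $n$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bands}]
Let $N:=3^n$ and $g(x):=Q(Nx)+Nx/18$. By Lemma \ref{lem:wave}, $g$ is the output of a circuit with $s=O(n)$ and $\log\Lambda=O(n)$. Apply Proposition \ref{prop:real} with $\varepsilon:=1/(18N)$. The resulting model has the stated size and number of regimes.

Fix $0\le j<N$ and put $x_j:=(j+1)/N$. On $[j/N,x_j]$ the function $g$ peaks at $(j+\frac59)/N$, with height $(9j+25)/162$. Hence $Mg(x_j)\ge Mg(j/N)+\frac1{18}$. On $[(j+\frac89)/N,x_j+\varepsilon]$, the function $g$ lies at least $\frac1{18}$ below this peak. By (i) and (ii),
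\[
j/N<y_j:=y^*(x_j,i_0)\le(j+\tfrac89)/N .
\]
So $d^*(x_j,i_0)>0$. Also $d^*(y_j,i_0)=0$, because $y_j$ is a smallest maximizer. Since $y_0<x_0<y_1<x_1<\cdots$, the $N$ points $x_j$ lie in different bands.
\end{proof}

\subsection{Evaluating quantified Boolean formulas}

Call a circuit \emph{extended} if the combinations \eqref{input} may also contain rational multiples, of either sign, of functions $Q_{\omega,\beta}$.

\begin{lem}\label{lem:ext}
Proposition \ref{prop:real}, apart from its count of regimes, holds for extended circuits.
\end{lem}

\begin{proof}
Differentiation shows that $Q(t)+Q(t+\frac13)+Q(t+\frac23)-\frac13Q(3t)$ is constant. Iterating this identity gives
\[
-Q_{\omega,\beta}=\sum_{k=0}^{r-1}3^{-k}\big(Q_{3^k\omega,\,3^k\beta+1/3}+Q_{3^k\omega,\,3^k\beta+2/3}\big)-3^{-r}Q_{3^r\omega,\,3^r\beta}.
\]
By Lemma \ref{lem:wave}, $-Q_{\omega,\beta}$ is therefore within $3^{-r}$ of the output of a circuit whose size is polynomial in $r$ and the lengths of $\omega$ and $\beta$. The given extended circuit amplifies errors by a factor $O^*(1)$. So a polynomially large $r$ gives an ordinary circuit whose output is within $\varepsilon/4$ of the given one. Apply Proposition \ref{prop:real} to it with accuracy $\varepsilon/2$.
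\end{proof}

In what follows $t=\omega x$, where the integer $\omega$ is chosen later. For integers $P$, $o$ and $l$ with $0<l<P$, the indicator of $[o,o+l)+P\mathbb{Z}$ equals
\[
\frac lP+Q'\Big(\frac{t-o}P\Big)-Q'\Big(\frac{t-o-l}P\Big)
\]
almost everywhere. Its integral from $0$ to $t$, which we call a \emph{periodic ramp}, may thus be used with either sign in an extended circuit.

Divide the $t$-axis into cells $[jP,(j+1)P]$, $j\ge0$. For a sequence $a=(a_j)_{j\ge0}$ of bits and an integer offset $0\le o\le P-2$, put
\[
r_{j,o}(t):=\min\{(t-jP-o)^+,1\},\qquad\langle a\rangle_{P,o}:=\sum_{j\ge0}a_j\,(r_{j,o}-r_{j,o+1}).
\]
The function $\langle a\rangle_{P,o}$ has a tent of height $a_j$ and width $2$ in cell $j$. Write $\bar a:=1-a$. We say that an extended circuit \emph{holds $a$ at $(P,o)$} if both $\langle a\rangle_{P,o}$ and $\langle\bar a\rangle_{P,o}$ are admissible inputs for a further gate. The sums $R_o:=\sum_jr_{j,o}$ are periodic ramps, and $\langle1\rangle_{P,o}=R_o-R_{o+1}$. Hence constant sequences are held at every offset.

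\begin{lem}\label{lem:logic}
Let $P\ge2$. Each of the following is achieved by adding $O(1)$ gates.
\begin{itemize}
\item[(a)] If $a_j$ is the binary digit of $j$ in a given position, then $a$ can be held at $(P,0)$.
\item[(b)] Let $a$ and $a'$ be held at $(P,o)$ and $(P,o')$, with $o\le o'\le P-3$. Then $a\vee a'$ and $a\wedge a'$ can be held at $(P,o'')$ for some $o''\in\{o',o'+1\}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $F(0)=0$, and let $F$ have slope $-a_j$ on $[jP,jP+1]$ and slope $2-a_j$ on the rest of cell $j$. Then $F$ is a linear combination of two periodic ramps, and $MF-F=\langle a\rangle_{P,0}$. The same construction applies to $\bar a$.

(b) Suppose first that $o<o'\le P-2$. Put
\[
F:=\langle a\rangle_{P,o}+\langle a'\rangle_{P,o'}+R_{o'+1},\qquad
\tilde F:=\langle\bar a\rangle_{P,o}+\langle1\rangle_{P,o'}+R_{o'+1}.
\]
On cell $j$, the function $F-j$ is linear between consecutive integers. At integer offsets it equals $a_j$ at $o+1$, $a'_j$ at $o'+1$, $1$ from $o'+2$ on, and $0$ elsewhere. Also $F\le j$ on the earlier cells. So $MF-j$ is the ramp that leads up to the first value $1$. The same holds for $\tilde F$. Thus, on cell $j$,
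\begin{align*}
MF&=j+a_jr_{j,o}+\bar a_ja'_jr_{j,o'}+\big(1-(a_j\vee a'_j)\big)r_{j,o'+1},\\
M\tilde F&=j+\bar a_jr_{j,o}+a_jr_{j,o'}.
\end{align*}
Adding these gives
\[
MF+M\tilde F-R_o-R_{o'+1}=\langle a\vee a'\rangle_{P,o'}.
\]
The same works with either input complemented. The complement of $a\vee a'$ is then obtained from
\[
1-(a\vee a')=(\bar a\vee\bar a')+(\bar a\vee a')+(a\vee\bar a')-2,
\]
in which only a constant sequence has a negative coefficient. So $a\vee a'$ is held at $(P,o')$, and $a\wedge a'$ follows by De Morgan's law.

If $o=o'$, first move $a'$ to the offset $o'+1$ by taking its disjunction with the zero sequence held there. Then apply the previous case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Write the formula as $\mathsf{Q}_1z_1\cdots\mathsf{Q}_nz_n\,\Phi(z)$, where $\Phi$ is built from literals by $m$ binary conjunctions and disjunctions. By adding dummy variables we may assume $n\ge7$. Put $P_0:=m+2n+3$ and $\omega:=2^nP_0$.

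Let $z(j)\in\{0,1\}^n$ list the last $n$ binary digits of $j$, with $z_n$ the least significant. By Lemma \ref{lem:logic}, $O(m+n)$ gates hold the sequence $(\Phi(z(j)))_j$ at $(P_0,o)$ with $o\le m$.

We remove the quantifiers from the inside out. Suppose that $a$ is held at $(P,o)$. Take its conjunctions with the indicators of the even and of the odd integers, which are available by Lemma \ref{lem:logic}(a). Let them be held at offsets $o_0,o_1\in\{o,o+1\}$. As functions of $t$, these conjunctions are
\[
\langle(a_{2j})_j\rangle_{2P,\,o_0}\qquad\text{and}\qquad\langle(a_{2j+1})_j\rangle_{2P,\,P+o_1}.
\]
Doing the same for $\bar a$ gives their complements, at the same offsets. So the two subsequences of $a$ are held with cell length $2P$. One more application of Lemma \ref{lem:logic}(b) holds $(a_{2j}\vee a_{2j+1})_j$ or $(a_{2j}\wedge a_{2j+1})_j$, according to the innermost quantifier, at $(2P,o')$ with
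\[
P+o\le o'\le P+o+2 .
\]
In each such round, the distance from the offset to the end of the cell does not increase, and it decreases by at most $2$. By the choice of $P_0$ it stays between $3$ and $P_0$, so Lemma \ref{lem:logic} always applies.

After $n$ rounds the cell length is $\omega$, so the first cell is $0\le x\le1$. The sequence $a$ now held is constant and equal to the truth value of the formula. Its offset is at least $\omega-P_0$, so its first tent is supported in $[1-2^{-n},1]\subset[\frac{99}{100},1]$. Take as output
\[
g(x):=2\langle a\rangle_{\omega,o}(\omega x)-x ,
\]
where $o$ is the final offset. This extended circuit is constructed in polynomial time. Apply Lemma \ref{lem:ext} with $\varepsilon=\frac1{100}$.

If the formula is true, then $Mg(\frac{99}{100})=0$ and $Mg(1)\ge1$, so (i) gives $y^*(1,i_0)>\frac{99}{100}$. If it is false, then $g(x)=-x$ on $[0,2]$, and (ii) with $y=\frac1{100}$ gives $y^*(1,i_0)\le\frac1{100}$. Since $d^*(1,i_0)=1-y^*(1,i_0)$, the theorem follows.
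\end{proof}

\begin{thebibliography}{99}

\bibitem{AM05} P. Azcue and N. Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical Finance} 15 (2005), 261--308.

\bibitem{AM14} P. Azcue and N. Muler. \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer, 2014.

\bibitem{BKNPS} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi. On the complexity of value iteration. \emph{Proceedings of ICALP}, 2019.

\bibitem{BKY} E. Bayraktar, A. E. Kyprianou and K. Yamazaki. On optimal dividends in the dual model. \emph{ASTIN Bulletin} 43 (2013), 359--372.

\bibitem{BWY} L. Bo, W. Wang and K. Yan. On De Finetti's control under Poisson observations: optimality of a double barrier strategy in a Markov additive model. arXiv:2210.07549, 2022.

\bibitem{DF} B. De Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Transactions of the XVth International Congress of Actuaries} 2 (1957), 433--443.

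\bibitem{Gerber} H. U. Gerber. Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker} 69 (1969), 185--228.

\bibitem{Goldschlager} L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9 (1977), 25--29.

\bibitem{JP} Z. Jiang and M. Pistorius. Optimal dividend distribution under Markov regime switching. \emph{Finance and Stochastics} 16 (2012), 449--476.

\bibitem{MMNP} D. Mata, H. A. Moreno-Franco, K. Noba and J.-L. P\'erez. On the bailout dividend problem with periodic dividend payments for spectrally negative Markov additive processes. arXiv:2207.01126, 2022.

\bibitem{MPS} H. A. Moreno-Franco, J.-L. P\'erez and I. V. Sindeeva. An optimal dividend problem with terminal value for the dual model under an exponential random horizon. arXiv:2612.36681, 2026.

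\bibitem{Noba} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190, 2026.

\bibitem{NPY} K. Noba, J.-L. P\'erez and X. Yu. On the bail-out dividend problem for spectrally negative Markov additive models. arXiv:1901.03021, 2019.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research} 12 (1987), 441--450.

\bibitem{PY} J.-L. P\'erez and K. Yamazaki. On the optimality of periodic barrier strategies for a spectrally positive L\'evy process. \emph{Insurance: Mathematics and Economics} 77 (2017), 1--13.

\bibitem{Protter} P. E. Protter. \emph{Stochastic Integration and Differential Equations}, second edition. Springer, 2005.

\bibitem{RRS} A. M. Reppen, J.-C. Rochet and H. M. Soner. Optimal dividend policies with random profitability. \emph{Mathematical Finance} 30 (2020), 228--259.

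\bibitem{SC} L. R. Sotomayor and A. Cadenillas. Classical and singular stochastic control for the optimal dividend policy when there is regime switching. \emph{Insurance: Mathematics and Economics} 48 (2011), 344--354.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{Proceedings of STOC}, 1973, 1--9.

\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{Proceedings of COLT}, 2016.

\bibitem{WYY} W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661, 2022.

\end{thebibliography}

\end{document}
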